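# A Short Proof of the Convergence and Error Theorem for S³-PnP

Claude

*Autonomous unpublished manuscript*

## Abstract

S³-PnP adds a score correction to the input of the prior step of ADMM. Cui et al. (2026) proved that, for an ideal score and quadratic data fidelity, explicit conditions ensure linear convergence and a smaller expected error than uncorrected ADMM. We give a short, self-contained proof of their theorem. The simplification comes from estimating the limiting dual variable instead of the reconstruction. One chain of triangle inequalities then controls both solvers from above and below, replacing three separate estimates in the original argument. The convergence rate is unchanged, and the error improvement follows under a weaker condition.

## 1 Introduction

Plug-and-play (PnP) methods restore an image by alternating a data step with a denoising step (Venkatakrishnan et al., 2013), often within the alternating direction method of multipliers (ADMM; Boyd et al., 2011). In S³-PnP (Cui et al., 2026), the denoising step is an analytical prior map $\mathcal T$ preceded by a score correction $d$ of strength $\beta$. For a data term $f$ and a penalty $\rho>0$, the iteration is

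$$
\begin{aligned}
A^{k+1}&=\arg\min_A\ f(A)+\tfrac{\rho}{2}\|A-V^k+U^k\|^2, & C^k&=A^{k+1}+U^k,\\
V^{k+1}&=\mathcal T\big(C^k+\beta d(C^k)\big), & U^{k+1}&=C^k-V^{k+1}.
\end{aligned}
\tag{1}
$$

Theorem 1 of Cui et al. gives conditions under which (1) converges and improves on the solver with $\beta=0$.

The difficulty in the error comparison is that the score is calibrated at the observation $Y$, whereas the solver evaluates it at the limit of $C^k$. The original proof bounds the displacement of the reconstruction from $Y$, inserts that bound into a second estimate for a remainder, and treats the uncorrected solver by a third estimate. However, the limiting reconstruction and the limiting denoiser input are both affine in the dual variable $U$. It is therefore enough to estimate $U$ once. This gives the following.

- **One estimate for both solvers.** A deterministic inequality yields square integrability, the upper bound for the corrected solver, and the lower bound for the baseline.
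- **A self-contained argument.** Convergence follows by expanding one square. The proof needs neither the reflected-operator representation of ADMM nor the score-matching lemma of Cui et al. Beyond basic calculus and probability, it uses only Banach's fixed-point theorem.
- **A weaker hypothesis.** A product of two operator norms in the original condition is replaced by the norm of the product.

## 2 Related Work

**Convergence of ADMM and PnP.** Linear convergence of the underlying Douglas–Rachford iteration goes back to Lions and Mercier (1979). For proximal maps and $\beta=0$, the rate below is that of Giselsson and Boyd (2017). Ryu et al. (2019) use reflected operators to prove contraction for PnP, and Cui et al. (2026) follow that approach. Our convergence step proves the same contraction inequality as Cui et al., directly from the updates.

**Equilibria and reconstruction error.** Describing a PnP limit by a primal–dual pair is the consensus-equilibrium viewpoint of Buzzard et al. (2018). Chan (2019) studies equilibria and mean squared error for linear denoisers, and Liu et al. (2021) prove recovery bounds for denoisers with bounded Lipschitz residuals. The only earlier proof of the present theorem that we know is in Appendix A.2 of Cui et al. We keep its two classical statistical ingredients: Tweedie's formula (Robbins, 1956; Miyasawa, 1961; Efron, 2011), which we rederive, and comparison of risks through the posterior mean. Lemma 1 replaces the estimates that connect them.

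## 3 Method

### 3.1 Setting and the Dual Estimate

We work in $\mathbb R^n$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced operator norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Statistical model.** Let $Z_t=Z_0+\sqrt{\kappa}\,\xi$, where $\kappa>0$, $\mathbb E\|Z_0\|^2<\infty$, and $\xi\sim\mathcal N(0,I)$ is independent of $Z_0$. This is the model of Cui et al. with its two independent Gaussian noises added together, so that $\kappa=\sigma_0^2+\Delta_t$ in their notation. Let $p$ be the density of $Z_t$. Fix an entrywise normalization $\mathcal S(C)=(C-m)/s$ with $s>0$, and define

$$
A_0=\mathcal S^{-1}(Z_0),\qquad Y=\mathcal S^{-1}(Z_t),\qquad d(C)=\kappa\,s\odot(\nabla\log p)(\mathcal S(C)).
$$

Write $\bar A=\mathbb E[A_0\mid Y]$ and $a_t=\|Y-\bar A\|_{L^2}$.

**Solver.** The data term is $f(A)=\frac12\langle A-Y,H(A-Y)\rangle$ with $H=H^*\succ0$. Put

$$
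M=\rho H^{-1},\qquad R=(\rho I+H)^{-1}(\rho I-H),\qquad r_H=\|R\|=\max_j\left|\frac{\rho-\lambda_j(H)}{\rho+\lambda_j(H)}\right|.
$$

We will see that the limit of (1) satisfies

$$
A=Y-MU,\qquad C=A+U,\qquad A=\mathcal T\big(C+\beta d(C)\big).
\tag{2}
$$

The following lemma places every solution of (2) near the explicit point $Y+\beta Md(Y)$.

**Lemma 1.** *Let $d$ be $L$-Lipschitz, let $\|\mathcal T(Q)-Q\|\le b$ for all $Q$, and let $\beta\ge0$. If $\beta L\|I-M\|\le\delta<1$, then every solution of (2) satisfies*

$$
\|A-Y-\beta Md(Y)\|\le\|M\|\,\frac{b+\delta\beta\|d(Y)\|}{1-\delta}.
\tag{3}
$$

The proof is in Appendix A.1.

### 3.2 Convergence and Reconstruction Error

Recall that $\mathcal T$ is *firmly nonexpansive* if $\|\mathcal T(Q)-\mathcal T(Q')\|^2\le\langle\mathcal T(Q)-\mathcal T(Q'),Q-Q'\rangle$ for all $Q,Q'$.

**Theorem 1.** *In the setting above, let $\mathcal T$ be firmly nonexpansive and let $d$ be $L$-Lipschitz. Suppose that $\beta\ge0$ and $r_H(1+2\beta L)<1$.*

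*(i) **Convergence.** The map $C^k\mapsto C^{k+1}$ has a unique fixed point $C_\beta^\star$. From any initialization,*

$$
\|C^k-C_\beta^\star\|\le q_\beta^k\|C^0-C_\beta^\star\|,\qquad q_\beta=\tfrac12\big[1+r_H(1+2\beta L)\big]<1.
$$

*Moreover, $U^k$ converges, and $A^k$ and $V^k$ have a common limit $A_\beta^\star$. The same holds for the solver with $\beta=0$, whose limit is denoted by $A_{\rm off}^\star$.*

*(ii) **Error improvement.** Suppose also that $\|\mathcal T(Q)-Q\|\le b$ for all $Q$. Take any $\delta$ with $\beta L\|I-M\|\le\delta<1$, and set*

$$
b_H=\|M\|\,b,\qquad c=\|I-\beta M\|+\frac{\beta\|M\|\delta}{1-\delta}.
$$

*If*

$$
c\,a_t+\frac{b_H}{1-\delta}<a_t-b_H,
\tag{4}
$$

*then*

$$
\mathbb E\|A_{\rm off}^\star-A_0\|^2-\mathbb E\|A_\beta^\star-A_0\|^2\ \ge\ (a_t-b_H)^2-\Big(c\,a_t+\frac{b_H}{1-\delta}\Big)^2>0.
\tag{5}
$$

The proof is in Appendix A.2.

**Recovering the original statement.** Cui et al. take $\beta\in[0,1]$ and assume in (ii) that
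$$\delta_\beta=\beta L\|M\|\,\|I-H/\rho\|<1.$$
Since $M-I=M(I-H/\rho)$, the choice $\delta=\delta_\beta$ is admissible. With this choice, $c$ is their $c_\beta$ and (4) is their gain condition. Theorem 1 therefore contains their theorem, together with the quantitative gap obtained in their proof.

**The hypothesis on the prior map.** Firm nonexpansiveness is part of the full statement in their Appendix A.2, although their main-text statement omits it. Some such assumption is necessary. For $n=1$, $\rho=3$, $H=1$, $\beta=0$ and $\mathcal T(Q)=2Q$, we have $r_H=1/2$, but the iteration $C^{k+1}=(5C^k+Y)/4$ is expanding.

## 4 Examples

Both examples use the identity normalization and $\kappa=\rho=\beta=1$. Neither is needed for the proof.

**The condition is strictly weaker.** Let $Z_0\sim\mathcal N(0,2I)$ in $\mathbb R^2$ and $H=\operatorname{diag}(2,2/3)$. Then $d(C)=-C/3$ and $L=r_H=1/3$, so the stability condition holds. The original constants are $\delta_\beta=1/2$ and $c_\beta=2$, and the original gain condition fails for every $b$. Theorem 1 allows $\delta=1/6$ and $c=4/5$, which certifies an improvement whenever $b_H<a_t/11$.

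**Equality can hold in Lemma 1.** Let $n=1$, $Z_0\sim\mathcal N(0,1)$ and $H=2$, and let $\mathcal T$ be soft thresholding at level $b$. Then $d(C)=-C/2$, and we may take $\delta=1/4$. For $Y\ge b$, system (2) is solved by $A=2(Y-b)/3$ and $U=(2Y+4b)/3$. Both sides of (3) equal $Y/12+2b/3$.

## 5 Conclusion

The error theorem for S³-PnP rests on one fact: the limiting dual variable is close to $-\beta d(Y)$. Estimating that difference handles the corrected and uncorrected solvers together and improves the constants. As in the original theorem, the result concerns ideal scores, fixed operators and quadratic fidelity.

## References

- S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein. Distributed optimization and statistical learning via the alternating direction method of multipliers. *Foundations and Trends in Machine Learning*, 3(1):1–122, 2011.
- G. T. Buzzard, S. H. Chan, S. Sreehari, and C. A. Bouman. Plug-and-play unplugged: Optimization-free reconstruction using consensus equilibrium. *SIAM Journal on Imaging Sciences*, 11(3):2001–2020, 2018.
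- S. H. Chan. Performance analysis of plug-and-play ADMM: A graph signal processing perspective. *IEEE Transactions on Computational Imaging*, 2019. arXiv:1809.00020.
- Y. Cui, J. Zhang, S. Xu, L. Deng, H. Bai, T. Feng, H. Qin, K. Schindler, and Z. Zhao. S³-PnP: Plug-and-play denoising for scientific imaging with self-supervised score priors. arXiv:2610.18458, 2026.
- B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106(496):1602–1614, 2011.
- P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 2017. arXiv:1410.8479.
- P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16(6):964–979, 1979.
- J. Liu, M. S. Asif, B. Wohlberg, and U. S. Kamilov. Recovery analysis for plug-and-play priors using the restricted eigenvalue condition. *NeurIPS*, 2021. arXiv:2106.03668.
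- K. Miyasawa. An empirical Bayes estimator of the mean of a normal population. *Bulletin of the International Statistical Institute*, 38:181–188, 1961.
- H. Robbins. An empirical Bayes approach to statistics. *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability*, 1:157–163, 1956.
- E. K. Ryu, J. Liu, S. Wang, X. Chen, Z. Wang, and W. Yin. Plug-and-play methods provably converge with properly trained denoisers. *ICML*, 2019. arXiv:1905.05406.
- S. V. Venkatakrishnan, C. A. Bouman, and B. Wohlberg. Plug-and-play priors for model based reconstruction. *IEEE GlobalSIP*, 2013.

## Appendix A: Proofs

### A.1 Proof of Lemma 1

Let $E=U+\beta d(Y)$ and $Q=C+\beta d(C)$. By (2), the vector $U+\beta d(C)=Q-\mathcal T(Q)$ has norm at most $b$, and $C-Y=(I-M)U$. Hence

$$
\|E\|\le b+\beta L\|C-Y\|\le b+\delta\|U\|\le b+\delta\beta\|d(Y)\|+\delta\|E\|.
$$

Solving for $\|E\|$ gives (3), because $A-Y-\beta Md(Y)=-ME$. ∎

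### A.2 Proof of Theorem 1

**Identifying the posterior mean.** Let $\varphi$ be the $\mathcal N(0,\kappa I)$ density, so that $p(z)=\mathbb E\,\varphi(z-Z_0)>0$. Since $\kappa\nabla\varphi(x)=-x\varphi(x)$ is bounded, we may differentiate under the expectation. Bayes' rule then gives

$$
\kappa\nabla\log p(z)=\frac{\mathbb E[(Z_0-z)\varphi(z-Z_0)]}{\mathbb E\,\varphi(z-Z_0)}=\mathbb E[Z_0-Z_t\mid Z_t=z].
$$

Multiplying entrywise by $s$ yields $d(Y)=\bar A-Y$. In particular, $\|d(Y)\|_{L^2}=a_t<\infty$.

**Proving convergence.** Substituting $A^{k+1}=C^k-U^k$ into the first-order condition of the data step gives

$$
(\rho I+H)C^k=\rho V^k+H(Y+U^k).
\tag{6}
$$

Thus $C^k$ determines $V^{k+1}$ and $U^{k+1}$ by (1), and these determine $C^{k+1}$ by (6).

Consider two inputs with difference $x$. Let $v$ and $u=x-v$ be the differences of the resulting $V$- and $U$-updates. The arguments of $\mathcal T$ differ by $x+w$, where $\|w\|\le\beta L\|x\|$. Firm nonexpansiveness says that $\|v\|^2\le\langle v,x+w\rangle$. This gives $-\langle v,u\rangle\le\langle v,w\rangle$ and, by Cauchy–Schwarz, $\|v\|\le(1+\beta L)\|x\|$. Therefore

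$$
\|v-u\|^2=\|x\|^2-4\langle v,u\rangle\le\big[1+4\beta L(1+\beta L)\big]\|x\|^2=(1+2\beta L)^2\|x\|^2.
$$

By (6), the next inputs differ by

$$
(\rho I+H)^{-1}(\rho v+Hu)=\tfrac12x+\tfrac12R(v-u),
$$

which has norm at most $q_\beta\|x\|$. Banach's fixed-point theorem gives the unique fixed point and the stated rate.

By continuity, $V^k$ and $U^k$ converge to limits $A$ and $U$ with $A+U=C_\beta^\star$. Hence $A^{k+1}=C^k-U^k\to A$ as well. In the limit, (6) becomes $\rho U+HA=HY$, so the limits satisfy (2). Since $r_H<1$, the argument also applies with $\beta=0$. This proves (i).

**Comparing the errors.** The limit $A_\beta^\star$ is a measurable function of $Y$, because the iterates started from zero are continuous in $Y$. It is square integrable by (3). Set $e_\beta=\|A_\beta^\star-\bar A\|_{L^2}$. Since $\bar A=Y+d(Y)$, inequality (3) and the triangle inequality in $L^2$ give

$$
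\Big|\,e_\beta-\|(I-\beta M)d(Y)\|_{L^2}\Big|\le\frac{b_H+\beta\|M\|\delta\,a_t}{1-\delta}.
$$

Apply this once with the given $(\beta,\delta)$ and once with $(0,0)$, which corresponds to $A_{\rm off}^\star$. Together with (4), this yields

$$
e_\beta\ \le\ c\,a_t+\frac{b_H}{1-\delta}\ <\ a_t-b_H\ \le\ e_0.
$$

Finally, $\bar A-A_0$ is orthogonal in $L^2$ to every square-integrable function of $Y$. By Pythagoras, the left side of (5) equals $e_0^2-e_\beta^2$, and (5) follows. ∎
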